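# The Exact Value of Local Steps under Randomized Peer Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized pre-training saves communication in two ways: workers take several local steps per round, and they talk to only one or two random peers. Cagnasso, Belilovsky and Oyallon combine both in GASLoC and state a $T^{-1/2}$ rate that does not improve with the numbers $H_i$ of local steps. Under their assumptions on the objective, and with their pairings of $n$ workers, we obtain the rate
$$\min\Big\{1,\sqrt{\tfrac{\log n}{H}}\Big\}\frac{L\Delta}{T}+\Big(\frac{L\Delta\sigma}{NT}\Big)^{2/3}+\frac{\sigma^2}{NT},\qquad H=\max_iH_i,\quad N=\sum_iH_i .$$
Our main result determines the optimal number of rounds up to universal constants, among linear-span algorithms and for arbitrary $H_i$. The logarithm is necessary, although random pairings have a constant spectral gap. A deterministic one-peer schedule can be faster by a factor $\min\{\sqrt H,\sqrt{\log n}\}$.

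## 1 Introduction

When a model is trained across weakly connected clusters, exchanging parameters can cost more than computing gradients. DiLoCo [2] responds by placing many local steps between global averages. Gossip methods respond by replacing the global average with exchanges between neighbors.

GASLoC [1] does both, and lets worker $i$ take its own number $H_i$ of local steps. Its convergence result assumes homogeneous data, $L$-smooth sample losses and gradient variance $\sigma^2$. With initial gap $\Delta$ and step sizes satisfying $\eta\beta\lesssim1/(\rho L)$, it reads [1, Proposition 2]
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{4\Delta}{T\eta\beta}+\frac{2L\eta\beta\sigma^2}{n^2}\sum_iH_i+60\beta^2L^2\sigma^2. \tag{1}$$
On a graph with inverse spectral gap $\chi$, one has $\rho=\chi$, or $\rho=\sqrt\chi$ with momentum. With one or two random peers, $\rho$ is of order one. This ranks random pairings first, and assigns no benefit to local steps.

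In this work, we determine how much local steps are worth under random pairings. The obstacle is that local steps make a worker's position depend on its private noise. Other workers can improve the gradient estimate at that position only by sampling near it. Information must therefore leave the worker along different paths and then meet again. On a tree this takes two exchanges. Under random pairings it takes about $\log n$ rounds, and we prove that this delay cannot be avoided by linear-span algorithms.

**Contributions.** **(a)** For the randomized 1-Peer and 2-Peer schemes, a variance-reduced method improves the rate in (1) from $T^{-1/2}$ to $(NT)^{-2/3}$, and $\rho$ to $\min\{1,\sqrt{\log n/H}\}$. **(b)** We prove a matching lower bound on the number of rounds for linear-span algorithms, a class that contains the method analyzed in (1). **(c)** On fixed graphs, the same analysis replaces $\sqrt\chi$ by $\sqrt{(3+2\ln\chi)/\min_iH_i}$, so every case of (1) is improved. **(d)** We deduce that random pairing is strictly suboptimal among one-peer schedules.

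## 2 Related Work

**Local steps and variance reduction.** We use the recursive estimators SARAH [3] and STORM [4]. Nesting a local recursion inside a global one is due to Murata and Suzuki [5] and Patel et al. [6]. With global averaging and equal budgets, they obtain the coefficient $H^{-1/2}$. These are the closest earlier upper bounds, and our outer loop follows [6]. Variance reduction with unequal worker speeds is studied in [7].

**Decentralized (gossip) learning.** The analysis of decentralized SGD in [8], and its recent refinement using the whole spectrum [9], retain the terms $T^{-1/2}$ and $\chi/T$. Accelerated gossip reduces the dependence on the gap to $\sqrt\chi$ [10, 11]. These results require only that the mean loss be smooth. For finite sums, GT-SARAH [12] and DEAREST [13] add variance reduction, but their round counts are at least of order $L\Delta/\epsilon^2$. Our gossip inner loop is that of [12]. Replacing a global average by several sparse rounds is also standard [10]. Our upper bound for random pairings combines these ingredients, and the lower bound shows that the combination is optimal.

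**Communication on trees.** RelaySum [14] relays exact sums along a spanning tree. Tyurin and Richtárik [15] use a tree with a pivot worker to obtain nearly optimal time bounds when only the mean loss is smooth. We borrow both ideas for fixed graphs.

**Lower bounds.** Our algorithm class is a stochastic version of that of Scaman et al. [16]. We use a chain of gates, as in [17], and switch off the noise behind the active gate, as in [18]. Peng, Tang and Jia [19] proved tight sequential finite-sum bounds with every component smooth. Arguments that only count the samples available to a worker do not give our logarithm, because this count grows exponentially with time. We add a construction that prevents workers with independent samples from reaching the same point. The difficulty of such agreement is a known theme in information theory [20] and replicable learning [21].

## 3 Method

### 3.1 Nested variance reduction

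**Notation.** There are $n\ge2$ workers, with $H_i\ge1$, $H=\max_iH_i$ and $N=\sum_iH_i$. A bar denotes an average over workers, and $\pi$ subtracts that average. We write $\log$ for $\log_2$. The symbols $\lesssim$ and $\asymp$ hide universal constants. As in [1], $f=\mathbb E F(\cdot;\xi)$ has a minimizer, and
$$\begin{gathered}F(\cdot;\xi)\text{ is }L\text{-smooth for every }\xi,\qquad f(x_0)-\min f\le\Delta,\\ \mathbb E\nabla F(x;\xi)=\nabla f(x),\qquad \mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2.\end{gathered}\tag{A}$$

In a *round*, worker $i$ takes up to $H_i$ sequential steps and then exchanges messages with its neighbors. A *step* draws a fresh independent sample and evaluates its gradient at up to two points. Charging separately for the two evaluations at most doubles the number of rounds.

**Inner loop.** It is run by $k$ workers, where $k=1$ or $k=n$. Given $x_t$ and a gradient estimate $m_t$, each starts from $y_0^i=x_t$ and $v_0^i=m_t$. For $h=0,\dots,K-1$,
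$$\begin{aligned}y_{h+1}&=W_hy_h-\beta v_h,\\ v_{h+1}^i&=(W_hv_h)^i+\nabla F(y_{h+1}^i;\xi_h^i)-\nabla F(y_h^i;\xi_h^i).\end{aligned}\tag{2}$$
For $k=1$ we take $W_h=1$, so these are local steps. For $k=n$, $W_h$ is the mixing matrix of a fresh random pairing.

**Outer loop.** A *correction of index $u$* is a vector $\nabla F(x_u;\xi)-\gamma\nabla F(x_{u-1};\xi)$ with a fresh sample. At stage $t$, let $\bar z_{u,t}$ be the average of the $M_{t-u}$ corrections of index $u$ that have arrived. Here $M_0\le M_1\le\cdots$ are deterministic and eventually equal to some $M$. Set
$$m_t=\gamma^tm_0+\sum_{u=1}^t\gamma^{t-u}\bar z_{u,t}. \tag{3}$$

> **Algorithm 1**
> 1. Let $m_0$ be the average of $SM$ stochastic gradients at $x_0$.
> 2. For each stage $t=0,\dots,S-1$, form $m_t$ by (3), run (2), and set $x_{t+1}=\bar y_K$.
> 3. Output $\hat x=\bar y_h$ from stage $t$, where $t<S$ and $h<K$ are drawn uniformly in advance.

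### 3.2 Peer-to-peer communication

**Randomized 1-Peer and 2-Peer schemes.** These are the schemes of [1]. Each round draws an independent uniform permutation of the workers. The 2-Peer graph is the resulting cycle. For even $n$, the 1-Peer graph consists of every other edge of that cycle. The mixing matrix is $W=I-\Lambda$, where $\Lambda$ is the graph Laplacian multiplied by $1/4$ (2-Peer) or $1/2$ (1-Peer). The permutations come from a shared seed, so workers know them in advance.

**Proposition 1.** *For both schemes, $\mathbb E\|\pi Wu\|^2\le\frac12\|\pi u\|^2$. Moreover, every worker can obtain the exact sum of $n$ local vectors in $O(\log n)$ expected rounds, with one vector per message.*

Let $\ell=\lceil\log n\rceil$. In each stage, all workers compute corrections for $\ell$ rounds and sum them exactly, so $M_j=M=\ell N$. If $H\ge\ell$, the fastest worker runs the inner loop alone, with $K=\ell H$. Otherwise all workers run it, with $K=\ell$. A second exact sum distributes $x_{t+1}$.

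**Fixed graphs.** Choose a root $o$ and a shortest-path tree. Let $d_i$ be the depth of worker $i$, and put
$$D=\max_id_i,\qquad N_r=\sum_{d_i\le r}H_i .$$
The root runs the inner loop with $K=H_o$. Worker $i$ computes $H_i$ corrections of each index $u$, and they enter $m_t$ once $t-u\ge2d_i$. Thus $M_j=N_{\lfloor j/2\rfloor}$ and $M=N$.

In stage $t$, worker $i$ computes its corrections of index $t-d_i$ and passes $x_{t-d_i}$ to its children, whenever these are defined. It then knows its own summands of $m_{t+d_i}$ in (3). It adds the vectors received from its children in stage $t-1$ and sends the result to its parent. The root needs one round for corrections and one for the inner loop, so a stage takes two rounds.

**Tree 1-Peer scheme.** Place the workers on a complete binary tree with the fastest at the root, and use the preceding scheme. The edges split into three matchings, which are activated in turn. Each worker then has at most one peer per round, and a stage takes $O(1)$ rounds.

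### 3.3 Convergence and optimality

Appendix A proves the following bound.

**Proposition 2.** *Assume (A). There is a universal constant $C$ such that Algorithm 1, suitably tuned, uses at most $T$ rounds (in expectation for random pairings) and satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{\rho L\Delta}{T}+\Big(\frac{L\Delta\sigma}{NT}\Big)^{2/3}+\frac{\sigma^2}{NT}\tag{4}$$
*in each of the following cases.*

1. ***Randomized 1-Peer or 2-Peer**, with $T\ge C\log n$:* $\ \rho=\min\{1,\sqrt{\log n/H}\}$.
2. ***Fixed connected graph**, with $T\ge CD$:* $\ \rho^2=\sum_{r=0}^D1/N_r$. *If the graph carries a weighted Laplacian with spectrum in $[1/\chi,1]$ on $\mathbf 1^\perp$, then $\rho^2\le(3+2\ln\chi)/\min_iH_i$.*
3. ***Tree 1-Peer**, with $T\ge C\log n$:* $\ \rho^2=\min\{1/\min_iH_i,\ \log(2H)/H\}$.

For every tuning, the right side of (1) is at least of order $\rho L\Delta/T+\sqrt{L\Delta\sigma^2/(NT)}$, with the value of $\rho$ from [1]. The middle term of (4) is at most a weighted geometric mean of these two terms. The last term is at most the square-root term unless both exceed $L\Delta$, in which case $x_0$ is already as good. Hence (4) improves (1) in all its cases, up to constants and the stated start-up time.

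For the converse, write $q'\prec q$ if the result of step $q'$ can reach the worker of step $q$ before $q$ begins. In a **linear-span algorithm**, every point evaluated at step $q$ lies in $x_0$ plus the span of the gradients computed at steps $q'\prec q$ or earlier within $q$. The output lies in $x_0$ plus the span of all computed gradients. Coefficients, message sizes and memory are unrestricted. Algorithm 1 belongs to this class, as does GASLoC with SGD steps and any outer momentum.

Let $T^\star(\epsilon)$ be the least expected number of rounds in which such an algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance of (A), in every dimension. Appendix B proves our main result.

**Proposition 3.** *There is a universal constant $C$ with the following property. Suppose that $\sigma\ge C\epsilon$ and $L\Delta/\epsilon^2\ge C(\sigma/\epsilon+\log n)$. Then, for randomized 1-Peer or 2-Peer communication and arbitrary $H_1,\dots,H_n$,*
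$$\boxed{\;T^\star(\epsilon)\asymp1+\frac{L\Delta}{\epsilon^2}\left(\min\Big\{1,\ \sqrt{\frac{\log n}{H}},\ \frac{\sigma}{\epsilon H}\Big\}+\frac{\sigma}{\epsilon N}\right).}$$
*With $\log n$ replaced by $1$ in this formula, the lower bound holds for every communication scheme.*

The three entries of the minimum correspond to gossip after every step, local steps between exact sums, and the fastest worker running alone. When $H\le\log n$ and $\sigma/\epsilon\ge H$, local steps help only by supplying samples.

**Random and deterministic pairings.** Take $H_i=H$ and $\sqrt{H\log n}\le\sigma/\epsilon\le n\sqrt H$, with $L\Delta/\epsilon^2$ large enough to cover start-up. The two propositions give the following round counts, in units of $L\Delta/\epsilon^2$.

| Scheme | Optimal number of rounds |
|---|---|
| Randomized 1-Peer or 2-Peer | $\Theta(\min\{1,\sqrt{\log n/H}\})$ |
| Fixed ring | $O(\sqrt{\log n/H})$ |
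| Tree 1-Peer, square torus, complete graph | $\Theta(1/\sqrt H)$ |

Once $H\ge\log n$, even the ring, for which $\chi\asymp n^2$, does as well as random pairings.

## 4 Conclusion

We determined the round complexity of randomized peer communication with worker-specific local steps, and showed that a constant spectral gap does not make a schedule optimal. The upper bounds concern Algorithm 1, which uses exact sums and therefore gives up the fault tolerance of plain gossip. The lower bound concerns linear-span algorithms with independent samples. It does not cover coordinatewise methods such as Adam, and its extension to unrestricted algorithms remains open. The separation is asymptotic in $n$ and makes no prediction for small clusters.

## A Proof of Proposition 2

Let $\theta>0$ satisfy
$$\theta^2\ge\max\Big\{\frac1{K^2},\ \frac1{kK},\ \frac1M,\ \sum_{j\ge0}\Big(\frac1{M_j}-\frac1M\Big)\Big\}.$$
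Choose
$$a=\min\Big\{\frac1{M\theta^2},\Big(\frac{L\Delta\sqrt M}{S\sigma^2}\Big)^{2/3}\Big\},\qquad\gamma=1-a,\qquad\eta=\beta K=\frac{\sqrt{aM}}{25L}.$$
Then $a\le1$ and $25\beta L\le1/(K\theta)\le\min\{1,\sqrt{k/K}\}$, so Lemma 1 below applies.

Let $e_t=m_t-\nabla f(x_t)$. The conditional means of the terms in (3) telescope to $\nabla f(x_t)$. The point $x_u$ depends on no correction of index $u$ or larger, so centered terms with different indices are orthogonal in $L^2$. A correction equals
$$a\nabla F(x_u;\xi)+\gamma\big(\nabla F(x_u;\xi)-\nabla F(x_{u-1};\xi)\big),$$
so its conditional variance is at most $2a^2\sigma^2+2L^2\|x_u-x_{u-1}\|^2$. Therefore
$$\mathbb E\|e_t\|^2\le\frac{\sigma^2}{SM}+\sum_{u=1}^t\frac{2\gamma^{2(t-u)}}{M_{t-u}}\big(a^2\sigma^2+L^2\mathbb E\|x_u-x_{u-1}\|^2\big).$$
Since $\sum_j\gamma^{2j}/M_j\le\theta^2+1/(aM)\le2/(aM)$, we obtain
$$\sum_{t<S}\mathbb E\|e_t\|^2\le\frac{\sigma^2}M+\frac{4Sa\sigma^2}M+\frac{4L^2}{aM}\sum_{t<S}\mathbb E\|x_{t+1}-x_t\|^2 .$$

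Sum Lemma 1 over the stages. The displacement terms can be dropped because $4\eta L^2/(aM)\le1/(4\eta)$. This gives
$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2\Delta}{\eta S}+\frac{8a\sigma^2}M+\frac{2\sigma^2}{SM}\le\frac{50\,\theta L\Delta}S+58\Big(\frac{L\Delta\sigma}{SM}\Big)^{2/3}+\frac{2\sigma^2}{SM}.\tag{5}$$

**Random pairings.** Initialization, the stages and the output take $O(S\ell)$ expected rounds, so we may take $S\asymp T/\ell$. Then $SM\asymp NT$. For $k=1$ we may take $\theta=(\ell H)^{-1/2}$. For $k=n$ we may take $\theta=1/\ell$, because $\ell\le n\le N$. In both cases $\ell\theta\asymp\rho$, and (4) follows. Exact sums end at stopping times of the sequence of pairings, so the matrices used in (2) are independent of the past.

**Fixed graphs.** Initialization takes at most $S+D$ rounds, so we may take $S\asymp T$. The value $\theta^2=2\sum_{r\le D}1/N_r$ is admissible. Lemma 2 gives the bound in terms of $\chi$.

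**Tree 1-Peer.** Here $D\le\log n$ and $N_r\ge\max\{H,\ 2^r\min_iH_i\}$ for $r\le D$. Summing $1/N_r$ gives the claim. ∎

**Lemma 1 (Inner loop).** *Suppose that $25\beta L\le\min\{1,\sqrt{k/K}\}$, and let $\eta=\beta K$. Conditionally on $(x_t,m_t)$,*
$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\eta{2K}\sum_{h<K}\mathbb E\|\nabla f(\bar y_h)\|^2-\frac1{4\eta}\mathbb E\|x_{t+1}-x_t\|^2+\eta\|e_t\|^2 .$$

*Proof.* Write $|u|^2=\frac1k\sum_i\|u^i\|^2$. With sums over $h<K$, set
$$X=\sum\mathbb E|\pi y_h|^2,\quad Y=\sum\mathbb E|\pi v_h|^2,\quad U=\sum\mathbb E|y_{h+1}-y_h|^2,\quad V=\sum\mathbb E\|\bar v_h\|^2 .$$
Both disagreements start at zero. By Proposition 1, mixing contracts their $L^2$ norms by $2^{-1/2}$. Since $(1-2^{-1/2})^{-2}\le12$, the triangle inequality in (2) gives
$$X\le12\beta^2Y,\qquad Y\le12L^2U.$$
The increment $y_{h+1}-y_h$ has average $-\beta\bar v_h$ and disagreement $(W_h-I)\pi y_h-\beta\pi v_h$. Hence
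$$U\le\beta^2V+2X+2\beta^2Y\le\beta^2V+312\beta^2L^2U.$$
It follows that $U\le2\beta^2V$ and $X\le288\beta^4L^2V$.

The sequence $\bar v_h-\frac1k\sum_i\nabla f(y_h^i)$ is a martingale starting at $e_t$. Independence across workers bounds its second moment by $\|e_t\|^2+L^2U/k$. Thus
$$\sum_{h<K}\mathbb E\|\bar v_h-\nabla f(\bar y_h)\|^2\le2K\|e_t\|^2+\frac{2KL^2U}k+2L^2X\le2K\|e_t\|^2+\frac V4 .$$
Since $\bar y_{h+1}=\bar y_h-\beta\bar v_h$, smoothness gives
$$f(\bar y_{h+1})\le f(\bar y_h)-\frac\beta2\|\nabla f(\bar y_h)\|^2-\frac\beta2(1-\beta L)\|\bar v_h\|^2+\frac\beta2\|\bar v_h-\nabla f(\bar y_h)\|^2 .$$
After summation, the coefficient of $V$ is at most $-\beta/4$. The claim follows from $\mathbb E\|x_{t+1}-x_t\|^2\le K\beta^2V$. ∎

**Lemma 2 (Growth of balls).** *Let $n_r$ be the number of workers within distance $r$ of $o$. Under the spectral assumption of Proposition 2, $\sum_{r\le D}1/n_r\le3+2\ln\chi$.*

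*Proof.* Let $\Lambda$ be the weighted Laplacian. Column $o$ of $(I-\Lambda)^r$ has sum one and at most $n_r$ nonzero entries. Its squared norm is at most $1/n+e^{-2r/\chi}$, so Cauchy–Schwarz gives $1/n_r\le1/n+e^{-2r/\chi}$. Use this for $r\ge\lceil\chi^2\rceil$, and use $n_r\ge r+1$ for smaller $r\le D$. As $D+1\le n$, the sum is at most
$$1+\ln(2\chi^2)+1+e^{-2\chi}(1+\chi/2)\le3+2\ln\chi.\qquad∎$$

**Proof of Proposition 1.** We have $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda=n/2$. Permutation symmetry gives $\mathbb E\Lambda=\frac n{2(n-1)}\pi$, as in [1]. The contraction now follows from $W^2\preceq W$.

Consequently $\mathbb E\|W_u\cdots W_1-\frac1n\mathbf 1\mathbf 1^\top\|_F^2\le n2^{-u}$. By Markov's inequality, the product has a zero entry with probability at most $n^32^{-u}$. The first time at which it has no zero entry therefore has mean $O(\log n)$.

By that time, a time-respecting path joins every worker to a fixed root. For each worker and time from which the root is still reachable, fix a next hop that preserves reachability. Forwarding partial sums along these hops delivers the exact sum. A second such window broadcasts it. ∎

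## B Proof of Proposition 3

Put $s=\sigma/\epsilon$, $\kappa=L\Delta/\epsilon^2$ and $\rho=\min\{1,\sqrt{\log n/H}\}$.

**Upper bound.** If $s/H\le\rho$, the fastest worker runs Algorithm 1 alone with $k=K=M=\theta=1$. By (5) it needs $O(\kappa+\kappa s+s^2)=O(\kappa s)$ steps, hence $O(1+\kappa s/H)$ rounds.

Otherwise, Proposition 2 needs $O(\log n+\kappa\rho+\kappa s/N+s^2/N)$ rounds. The last term is absorbed because $s\le\kappa$. The first is absorbed because $\log n\le\kappa\rho$. Indeed, this is assumed when $\rho=1$, and when $\rho<1$ we have $\kappa\rho\ge s\rho>\rho^2H=\log n$.

**Lower bound.** Section B.1 constructs a loss whose variables form $P$ consecutive *periods*. It also has integer parameters $m\ge0$ and $d\ge1$, and a power of two $b\ge8$. Put $B=b^2$ and $x_0=0$.

Let $L_0$ be the universal smoothness constant in Lemma 3. Replace $F(x;\xi)$ by $4\epsilon\delta F(x/\delta;\xi)$, where $\delta=4\epsilon L_0/L$. By Lemma 3, there is a universal $c>0$ such that (A) holds whenever
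$$b\le cs,\qquad P=\lfloor c\kappa/(m+b)\rfloor\ge1 .$$
Moreover, $\|\nabla f\|\ge2\epsilon$ at every point that vanishes on period $P$.

Let $p(T)$ be the last period on which some gradient computed in the first $T$ rounds is nonzero, or $0$ if there is none. Consider a successful algorithm using $\bar T$ expected rounds, and put $T=\lfloor4\bar T\rfloor$. Its output is nonzero on period $P$ with probability at least $3/4$. It stops within $T$ rounds with probability at least $3/4$. Hence
$$\mathbb E\,p(T)\ge P/2.\tag{6}$$
In particular $T\ge1$. We now make three choices of parameters. Each has $m+b\lesssim s+\log n$, so $P$ exceeds any prescribed constant when $C$ is large enough.

1. Take $m=0$, $d=1$ and $b\asymp s$. Lemma 4(i) and (6) give $\kappa/s\lesssim NT/s^2$, that is, $T\gtrsim\kappa s/N$.

2. Take $m=0$, $d=1$ and $b\asymp\min\{s,\sqrt H\}$. Lemma 4(i) gives $\kappa/b\lesssim TH/b^2$, that is, $T\gtrsim\kappa\min\{s/H,H^{-1/2}\}$.

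3. Let $r=\lfloor\min\{\frac1{13}\log n,\ c^2s^2/(720H)\}\rfloor$. If $r\le1$, the second choice already gives $T\gtrsim\kappa\min\{\rho,s/H\}$. Otherwise take $180rH\le B<720rH$, $m=\lceil2\log(3^rH+1)\rceil$ and $d=n(rN)^2$. Then $m+b\lesssim r+\sqrt{rH}$, and Lemma 4(ii) gives
$$T\gtrsim\frac{\kappa r}{r+\sqrt{rH}}\asymp\kappa\min\Big\{1,\sqrt{\frac{\log n}H},\frac sH\Big\}.$$

The first two choices apply to every communication scheme. Together, the three prove the proposition. ∎

### B.1 The hard instance

Each period starts with a noisy direction. It takes repeated tensor squares of that direction, which makes independently obtained versions nearly orthogonal. It ends with a gate that opens only after many samples have been taken at nearly the same version.

**Spaces.** Let $E_0=\mathbb R^{d+1}$, with orthonormal basis $\mathbf e_0,\dots,\mathbf e_d$. Let $E_{j+1}$ be the space of symmetric operators on $E_j$, with the Frobenius norm. Put
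$$J=m+1+\log b,\qquad\lambda_j=2^{\max\{0,j-m-1\}}.$$
Thus $\lambda_1=1$, $\lambda_J=b$ and $\lambda_j\le2\lambda_{j-1}$. Period $p$ has variable blocks $X_{p,j}\in E_j$ for $1\le j\le J$, and $Z_p\in(E_{J+1})^B$. Write $u_{p,j}=X_{p,j}/\lambda_j$ and $z_p=Z_p/b$.

**Elementary maps.** Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. On any Euclidean space, define
$$\varphi(u)=\big(1-\Gamma(\|u\|^2-25)\big)u,\qquad\tau(u)=\Gamma(2\|u\|-1)\frac{uu^\top}{\|u\|^2},\qquad\Omega(u)=\tfrac12(\|u\|-4)_+^2,$$
with $\tau(0)=0$. The map $\varphi$ is the identity for $\|u\|\le5$, and $\|\varphi\|\le6$. The matrix $\tau(u)$ is positive semidefinite, vanishes for $\|u\|\le1/2$, and has norm one for $\|u\|\ge1$. Both maps have first and second derivatives bounded independently of the dimension. The function $\Omega$ is 1-smooth.

For a symmetric operator, write $u=u_+-u_-$ for its positive and negative parts. With $\psi(t)=\int_0^t(1-\Gamma(t'-1))\,dt'$, set
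$$\Psi(u)=\psi\big(\tfrac12\|u_-\|^2\big)-\psi\big(\tfrac12\|u_+\|^2\big)+\Omega(u).$$
The map $u\mapsto u_+$ is the projection onto the positive semidefinite cone. It is therefore 1-Lipschitz and is the gradient of $\frac12\|u_+\|^2$. It follows that $\Psi$ is $O(1)$-smooth, $\Psi\ge-2$, and $\nabla\Psi(u)\in\operatorname{span}\{u_+,u_-\}$. Also
$$-\nabla\Psi(u)=u_++u_-\qquad\text{for }\|u\|\le1,\tag{7}$$
and this matrix is positive semidefinite with norm $\|u\|$.

**The loss.** A sample $\xi=(\nu,\iota)$ is uniform on $\{1,\dots,d\}\times\{1,\dots,B\}$. Put $g=\mathbf e_0+\mathbf e_\nu$ and $G=\mathbb E gg^\top$. Then $G\succeq0$ and $1\le\|G\|\le2$. Define
$$\hat v_p=\langle gg^\top,\varphi(u_{p,1})\rangle,\qquad\hat w_p=b\,\langle\tau(u_{p,J}),\varphi(z_p)_\iota\rangle,$$
where the subscript $\iota$ selects one of the $B$ components. Their means are
$$v_p=\langle G,\varphi(u_{p,1})\rangle,\qquad w_p=\frac1b\sum_{i=1}^B\langle\tau(u_{p,J}),\varphi(z_p)_i\rangle .$$
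They satisfy $|v_p|\le12$ and $|w_p|\le6$. The gates are
$$A_0=1,\qquad A_p=\Gamma(w_p-1),\qquad\Theta_p=1-\Gamma\Big(\sum_{p'=p}^PA_{p'}^2\Big).$$
For a universal constant $C_1$ chosen below, let $f=\sum_pf_p$ and $F=f-\sum_p\Theta_pY_p$, where
$$\begin{aligned}f_p={}&C_1\sum_{j=1}^J\lambda_j\Psi(u_{p,j})+C_1b\,\Omega(z_p)-\sum_{j=2}^J\lambda_j\langle\tau(u_{p,j-1}),\varphi(u_{p,j})\rangle\\&-A_{p-1}^2\big(12+v_p+b(6+w_p)\big),\\ Y_p={}&A_{p-1}^2\big(\hat v_p-v_p+b(\hat w_p-w_p)\big).\end{aligned}$$
Clearly $\mathbb EF=f$. Gradients of these functions are taken in the variables $X_{p,j}$ and $Z_p$.

**Lemma 3 (Properties of the instance).** *For a suitable $C_1$, every $F(\cdot;\xi)$ is $O(1)$-smooth, and $\|\nabla F-\nabla f\|\lesssim b$ everywhere. The function $f$ has a minimizer, and $f(0)-\min f\lesssim P(m+b)$. Finally, $\|\nabla f\|\ge1/2$ wherever $w_P<2$.*

*Proof.* **Smoothness of $f$.** The functions $w_p$, $\hat w_p/b$ and $A_p$ are bounded. They depend only on $(X_{p,J},Z_p)/b$, so their gradients are $O(1/b)$ and their Hessians are $O(1/b^2)$. Using also $\lambda_j\le2\lambda_{j-1}$, every term of $f$ is $O(1)$-smooth. Each term involves boundedly many blocks, and each block occurs in boundedly many terms. Hence $f$ is $O(1)$-smooth.

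The same estimates show that the terms without $C_1$ have total gradient at most a universal $C_0$ in each block. Set $C_1=2C_0+2$.

**Noise.** The preceding estimates give
$$|Y_p|\lesssim b^2A_{p-1}^2,\qquad\|\nabla Y_p\|\lesssim bA_{p-1},\qquad\|\nabla^2Y_p\|\lesssim1 .$$
Fix a point, and let $I=\{p:\sum_{p'\ge p}A_{p'}^2\le1\}$. For $p\notin I$, the function $\Theta_p$ vanishes nearby. The set $I$ is a final segment, so $\sum_{p\in I}A_{p-1}^2\le2$. Since the $A_{p'}$ depend on disjoint variables, for $p\in I$ we have
$$\|\nabla\Theta_p\|\lesssim1/b,\qquad\|\nabla^2\Theta_p\|\lesssim1/b^2.$$
Each $Y_p$ involves only two consecutive periods. Hence, for any coefficients $|c_p|\lesssim1$,
$$\sum_I|Y_p|\lesssim b^2,\qquad\Big\|\sum_Ic_p\nabla Y_p\Big\|\lesssim b,\qquad\Big\|\sum_Ic_p\nabla^2Y_p\Big\|\lesssim1 .$$
Apply the product rule to $\sum\Theta_pY_p$. Use $c_p=\Theta_p$, and for the mixed Hessian terms in a unit direction $y$ use $c_p=b\langle\nabla\Theta_p,y\rangle$. The gradient is $O(b)$ and the Hessian is $O(1)$.

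**Gap.** The $\Omega$ terms are nonnegative, vanish at zero, and make $f$ coercive. The remaining terms total $O(P(b+\sum_j\lambda_j))=O(P(m+b))$ in absolute value.

**Large gradient.** Let $p$ be the first period with $w_p<2$, so that $A_{p-1}=1$.

Suppose first that $\|u_{p,j}\|<1$ for some $j$. Take the first such $j$ and write $u=u_{p,j}$. If $\|u\|\ge1/2$, then (7) gives $\|\nabla_{X_{p,j}}f\|\ge C_1/2-C_0=1$. If $\|u\|<1/2$, then $\tau$ vanishes near $u$, and
$$-\nabla_{X_{p,j}}f=C_1(u_++u_-)+\begin{cases}G,&j=1,\\ \tau(u_{p,j-1}),&j>1.\end{cases}$$
Both summands are positive semidefinite, so their inner product is nonnegative. The second has norm at least one, and therefore so does the sum.

Suppose now that $\|u_{p,j}\|\ge1$ for all $j$. If $\|z_p\|>5$, then $\|\nabla_{Z_p}f\|\ge C_1-C_0\ge1$. Otherwise $w_p=\langle y,z_p\rangle$ for the unit vector $y=b^{-1}(\tau(u_{p,J}),\dots,\tau(u_{p,J}))$, and
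$$-\nabla_{Z_p}f=\alpha y-C_1\nabla\Omega(z_p).$$
Here $\alpha\ge1$, because $f_p$ contributes $1$ and $f_{p+1}$, if present, is nonincreasing in $w_p$. If $\|z_p\|\le4$, the last term vanishes and we are done. If $\|z_p\|>4$, then $C_1\nabla\Omega(z_p)=\mu z_p/\|z_p\|$ with $\mu\ge0$, and $\langle y,z_p\rangle/\|z_p\|<1/2$. The squared norm of the gradient is then at least $\alpha^2-\alpha\mu+\mu^2\ge3/4$. ∎

### B.2 Progress of linear-span algorithms

We may assume that all available steps are taken. Order the steps by round, then by position within the round, then by worker. This order extends $\prec$. A *group* is an interval in this order.

Fix a group, and suppose that all earlier gradients vanish on periods $p,p+1,\dots,P$. For a step $q$ of the group, let $\operatorname{past}(q)$ be the set of steps $q'\preceq q$ within the group. Write $g_q$ and $\iota_q$ for the sample at $q$. Define
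$$V_0(q)=\operatorname{span}\{g_{q'}:q'\in\operatorname{past}(q)\},\qquad V_{j+1}(q)=\{X\in E_{j+1}:\operatorname{range}X\subseteq V_j(q)\},$$
$$U_i(q)=\sum_{q'\in\operatorname{past}(q):\ \iota_{q'}=i}V_{J+1}(q')\qquad(1\le i\le B).$$
Let $\mathcal S(q)$ be the space of points that vanish on periods after $p$ and satisfy $X_{p,j}\in V_j(q)$ and $(Z_p)_i\in U_i(q)$ for all $j,i$. Earlier periods are unconstrained. All these spaces increase along $\prec$.

Let $\Pi_i(q)$ be the orthogonal projector onto $U_i(q)$. Call $q$ **blocked** if
$$\Big\|\sum_{i=1}^B\Pi_i(q)\Big\|_{\rm op}\le B/36 .$$
This property does not depend on $p$, and it is inherited by every step in $\operatorname{past}(q)$. Lemma 5 below shows that a group of blocked steps reaches at most one new period.

**Lemma 4 (Progress).**

**(i)** *For every communication scheme, $p(T)\lesssim1+NT/B$ and $p(T)\lesssim T(1+H/B)$.*

**(ii)** *For random pairings, let $r$ be an integer with $2\le r\le\frac1{13}\log n$. If $B\ge180rH$, $2^m\ge(3^rH+1)^2$ and $d\ge n(rN)^2$, then $\mathbb E\,p(T)\lesssim1+T/r$.*

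*Proof of (i).* At most $|\operatorname{past}(q)|$ of the projectors are nonzero. Thus $q$ is blocked if $|\operatorname{past}(q)|\le B/36$. For the first bound, use groups of $\lfloor B/36\rfloor$ steps. For the second, split each round into groups of $\lfloor B/36\rfloor$ consecutive positions. Within a round, the past of a step lies on a single worker, so these steps are blocked too. This uses $\lceil H/\lfloor B/36\rfloor\rceil$ groups per round.

*Proof of (ii).* The 1-Peer graph is a subgraph of the 2-Peer graph, so it suffices to treat the latter. Use groups of $r$ rounds. Every past has at most $Q=3^rH$ steps.

Call a group *good* if its indices $\nu$ are distinct and the conclusion of Lemma 7 holds. A repeated index has probability at most $(rN)^2/d\le1/n$. Hence a group is good with probability $1-O(n^{-1/2})$.

In a good group, let $q$ be the last step of some worker. Lemma 7 designates at most $2rH$ steps of $\operatorname{past}(q)$ as special. Call the others ordinary, and let $R_{q'}$ be the projector onto $V_{J+1}(q')$.

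Consider an index $i$ drawn by no special step. Then $U_i(q)$ is the sum of $V_{J+1}(q')$ over the maximal ordinary steps with $\iota_{q'}=i$. These steps are incomparable, so their pasts are disjoint. Lemma 6 gives
$$\Pi_i(q)\preceq2\sum_{q'\text{ ordinary}:\ \iota_{q'}=i}R_{q'} .$$
Ordinary steps with the same round and position are also incomparable. By Lemma 6, their projectors sum to at most $\frac32I$. There are at most $rH$ pairs of a round and a position, and at most $2rH$ indices are drawn by special steps. Therefore
$$\Big\|\sum_i\Pi_i(q)\Big\|_{\rm op}\le2rH+2\cdot\tfrac32\,rH=5rH\le B/36 .$$

Thus every step of a good group is blocked, and the group reaches at most one new period. Since $B\ge36H$, the argument for (i) shows that any group reaches at most $r$ new periods. Hence
$$\mathbb E\,p(T)\le\lceil T/r\rceil\big(1+O(rn^{-1/2})\big)\lesssim1+T/r.\qquad∎$$

**Lemma 5 (Invariant subspaces).** *If every step of the group is blocked, then every gradient computed at a step $q$ of the group lies in $\mathcal S(q)$. In particular, it vanishes on all periods after $p$.*

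*Proof.* By induction and the span condition, the evaluated point lies in $\mathcal S(q)$. The vector $\varphi(z_p)$ is a scalar multiple of $z_p$, so its $i$th component lies in $U_i(q)$. Cauchy–Schwarz gives
$$w_p\le\frac6b\Big(\sum_i\|\Pi_i(q)\tau(u_{p,J})\|^2\Big)^{1/2}\le1 .$$
Also $w_{p'}=0$ for $p'>p$. Hence $A_{p'}$ and its gradient vanish for every $p'\ge p$, and $\Theta_p=1$.

The gradient of $F$ on later periods is zero, since their variables vanish, $\nabla\Psi(0)=\nabla\Omega(0)=0$, and $\tau$ vanishes near zero. On period $p$, it is the gradient of $f_p$ with $(v_p,w_p)$ replaced by $(\hat v_p,\hat w_p)$. There are three kinds of contribution.

- The vector $\nabla\Psi(u_{p,j})$ lies in $V_j(q)$, because taking positive or negative parts does not enlarge the range of an operator. The vector $\nabla\Omega(z_p)$ is a multiple of $z_p$.
- For fixed $Y$, we have $\nabla_u\langle Y,\varphi(u)\rangle\in\operatorname{span}\{u,Y\}$. Here $Y$ is $g_qg_q^\top\in V_1(q)$, or $\tau(u_{p,j-1})\in V_j(q)$, or $\tau(u_{p,J})\in V_{J+1}(q)$ placed in component $\iota_q$.
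- For fixed $Y$, we have $\nabla_u\langle\tau(u),Y\rangle\in\operatorname{span}\{u,Yu\}$. Here $u=u_{p,j}$, and $Y$ is $\varphi(u_{p,j+1})$ or, when $j=J$, $\varphi(z_p)_{\iota_q}$. In both cases $Y\in V_{j+1}(q)$, so $Yu\in V_j(q)$.

All contributions lie in $\mathcal S(q)$. ∎

**Lemma 6 (Disjoint pasts give nearly orthogonal spaces).** *Suppose that the indices $\nu$ in the group are distinct and $2^m\ge(Q+1)^2$. Take at most $Q$ steps whose pasts are pairwise disjoint and have size at most $Q$. Let $R_q$ project onto $V_{J+1}(q)$, and let $\Pi$ project onto the sum of these spaces. Then*
$$\tfrac12\Pi\preceq\sum_qR_q\preceq\tfrac32\Pi .$$

*Proof.* For two of the steps, let $c_j$ be the largest inner product between unit vectors of $V_j(q)$ and $V_j(q')$. A vector $x=\sum_\nu\alpha_\nu(\mathbf e_0+\mathbf e_\nu)$ with at most $Q$ terms satisfies
$$\|x\|^2=\Big(\sum\alpha_\nu\Big)^2+\sum\alpha_\nu^2\ge(1+1/Q)\langle x,\mathbf e_0\rangle^2 .$$
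Vectors from disjoint pasts share only the coordinate $\mathbf e_0$. Hence $c_0\le Q/(Q+1)$.

Let $O$ and $O'$ project onto $V_j(q)$ and $V_j(q')$, so that $\|OO'\|_{\rm op}=c_j$. For $X\in V_{j+1}(q)$ and $X'\in V_{j+1}(q')$,
$$\langle X,X'\rangle=\langle O'OXOO',X'\rangle\le c_j^2\|X\|\|X'\| .$$
Thus $c_{j+1}\le c_j^2$, and
$$c_{J+1}\le\exp\big(-2^m/(Q+1)\big)\le1/(2Q).$$

Let $\Sigma$ send a tuple in the direct sum of the spaces $V_{J+1}(q)$ to the sum of its entries. Expanding $\|\Sigma x\|^2$ gives $\frac12I\preceq\Sigma^*\Sigma\preceq\frac32I$. The operator $\Sigma\Sigma^*=\sum_qR_q$ has the same nonzero eigenvalues, and its range is that of $\Pi$. ∎

**Lemma 7 (Paths rarely meet again).** *Consider a group of $r$ rounds of the 2-Peer scheme, with $2\le r\le\frac1{13}\log n$. With probability $1-O(n^{-1/2})$, the following holds for the last step $q$ of every worker. After removing at most $2rH$ special steps from $\operatorname{past}(q)$, any two incomparable remaining steps have disjoint pasts.*

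*Proof.* Number the rounds $1,\dots,r$. Draw an arc from $(i,t)$ to $(i',t+1)$ if $i=i'$ or if these workers are peers in round $t$. Fix a worker $o$. Let $\mathcal C_t$ be the set of workers $i$ with a path from $(i,t)$ to $(o,r)$. Then $|\mathcal C_t|\le3^{r-t}$.

A *collision* in round $t$ is a pair of distinct members of $\mathcal C_{t+1}$ at distance at most two on that round's cycle. Expose the cycles backward in time. The cycle of round $t$ is independent of the later cycles, which determine $\mathcal C_{t+1}$.

A specified pair collides with probability at most $4/(n-1)$. Two specified distinct pairs both collide in one round with probability at most $16/(n-3)^2$. To see this, expose last a worker that belongs only to the second pair. Since $\sum_t9^{r-t}\le9^r$, the probability of two or more collisions is at most $16\cdot81^r/(n-3)^2$. As $81^r\le\sqrt n$, a union bound over $o$ gives failure probability $O(n^{-1/2})$.

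Suppose there is at most one collision. Among the vertices leading to $(o,r)$, call special the two colliding vertices and their descendants. Two distinct successors of a vertex always form a collision. Hence each colliding vertex has a unique path to $(o,r)$, and each round contains at most two special vertices. These carry at most $2rH$ steps in total.

Finally, suppose that two incomparable steps have intersecting pasts. Their vertices are incomparable and have a common ancestor. The paths from a latest common ancestor to the two vertices begin with distinct successors. These successors form the collision, so both steps are special. ∎
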